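# Near-Optimal Oracle-Efficient PAC RL with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes an oracle-efficient algorithm needs for PAC reinforcement learning with rich observations and deterministic hidden state dynamics, when only the optimal policy and value function are realizable. Suppose there are $M$ hidden states per level, $K$ actions, $H$ levels, and function classes of log-size $L$ per level. VALOR (Dann et al., 2018) uses $\tilde O(M^3KH^8L/\epsilon^5)$ episodes, and its best variant uses $\tilde O(MKH^6L/\epsilon^3)$. With the same assumptions and oracles, our algorithm uses $\tilde O(MKH^2L/\epsilon^2)$ episodes plus a term that does not depend on the function classes. We prove that no algorithm can improve the first term by more than logarithmic factors. Our algorithm returns a finite-state controller. A variant returns a memoryless policy from the given classes, as VALOR does, after $\tilde O(MKH^4L/\epsilon^2)$ episodes. Unless NP = RP, every oracle-efficient algorithm with this kind of output has horizon exponent at least three.

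## 1 Introduction

We consider an agent that explores from observations such as images, generated by a small hidden state that moves deterministically. The agent has no decoder for this state. It has a policy class containing an optimal policy and a value function class containing the optimal value function.

Krishnamurthy et al. [1] showed that polynomially many episodes suffice here, and OLIVE [2] reached the rate $1/\epsilon^2$. Both methods enumerate the function class. Dann et al. [3] replaced enumeration by classification and linear programming oracles, but their algorithm, VALOR, needs many more episodes than OLIVE. They also showed that OLIVE cannot be implemented with these oracles unless P = NP.

In this paper we show that the extra episodes are unnecessary. Section 4 presents RELINK, which uses the oracles of VALOR and whose bound is never worse than OLIVE's, up to logarithmic factors. In the table, *proper* means that the output uses one member of the policy class at each level.

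| Algorithm | Episodes, up to logarithms | Oracle-efficient | Proper |
|---|---|---|---|
| LSVEE [1] | $MK^2H^6L/\epsilon^3$ | no | yes |
| OLIVE [2] | $M^2KH^3L/\epsilon^2$ | no | yes |
| VALOR [3] | $M^3KH^8L/\epsilon^5$ | yes | yes |
| Constrained VALOR [3] | $MKH^6L/\epsilon^3$ | yes | yes |
| **RELINK** (Theorem 1) | $MKH^2(L+M\min\{H,M^2\})/\epsilon^2$ | yes | no |
| **Proper RELINK** (Theorem 2) | $MKH^4L/\epsilon^2$ | yes | yes |

The earlier bounds are stated in their sources with the log-size of the whole class, which is at least the log-size per level.

Section 5 gives two barriers. Every algorithm needs $\tilde\Omega(MKH^2L/\epsilon^2)$ episodes, so RELINK is minimax optimal up to logarithms once $L\ge M\min\{H,M^2\}$. Moreover, no proper oracle-efficient algorithm can match its dependence on $H$ unless NP = RP.

## 2 Related Work

The closest work is Dann et al. [3]. To our knowledge, its constrained variant of VALOR has the best previous oracle-efficient bound under our assumptions. The same paper obtains $\tilde O(M^3KH^3L/\epsilon^2)$ under an additional policy completeness assumption. From it we take locally stored values, the use of a two-sample state-identity test, and multiplicative weights for fitting one policy to several data sets.

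Later oracle-efficient methods for Block MDPs assume a class that can decode the hidden state [4–8]. This provides completeness properties that we lack, and most of these methods also allow stochastic dynamics. Other work assumes resets to earlier observations [9], or combines determinism with linear structure [10, 11].

We also borrow three tools from other areas. Locating a wrong transition by binary search over hybrid action sequences comes from Rivest and Schapire's work on automata [12]. Using extremes or quantiles of batch means to adapt to an unknown variance appears in [13, 14]. Testing many items coarsely and a few accurately is Levin's work investment strategy (see [15]).

## 3 Setting and Background

An episode has $H$ levels. At level $h$ the environment is in a hidden state $s_h$, one of at most $M$, and emits $x_h\sim O_{s_h}$. The agent picks one of $K\ge2$ actions $a_h$ and receives $r_h\sim R(x_h,a_h)$. The state $s_1$ is fixed, and $s_{h+1}$ is a function of $(s_h,a_h)$. An observation determines its hidden state through a map unknown to the agent. Rewards are nonnegative and sum to at most $1$ almost surely.

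A *path* at level $h$ is a sequence $p$ of $h-1$ actions. We write $\varnothing$ for the empty path, $pa$ for $p$ followed by $a$, and $p\equiv q$ if $p$ and $q$ reach the same hidden state. For an observation $x$ emitted after $p$, the optimal value function satisfies
$$g^\star(x)=\max_a\{\mathbf E[r\mid x,a]+V^\star(pa)\},\qquad V^\star(p)=\mathbf E_p[g^\star(x)].$$
All values, true or estimated, are zero at level $H+1$. A policy is $\epsilon$-optimal if its expected return is at least $V^\star-\epsilon$, where $V^\star=V^\star(\varnothing)$.

For a map $\pi$ from observations to actions, let $r_p(\pi)$ be its mean immediate reward after $p$, and let $P_p(a\mid\pi)$ be its probability of choosing $a$. Then
$$Q^\star(p,\pi):=r_p(\pi)+\sum_aP_p(a\mid\pi)V^\star(pa)\le V^\star(p).$$
Define the *drop* $\Delta(p)=V^\star(p)-\max_aV^\star(pa)$. Since rewards are nonnegative, every $x$ emitted after $p$ and every $a$ satisfy
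$$g^\star(x)\ge V^\star(p)-\Delta(p),\qquad 0\le\Delta(p)\le V^\star(p)-V^\star(pa).\tag{1}$$

### 3.1 Function Classes and Optimization Oracles

For each level we are given a finite class $\mathcal G_h$ of $[0,1]$-valued functions and a finite class $\Pi_h$ of policies. We assume **realizability**: $\mathcal G_h$ contains $g^\star$ restricted to level $h$, and $\Pi_h$ contains a policy $\pi^\star$ that attains the maximum in the Bellman equation.

Let $L\ge1$ bound $\log(|\mathcal G_h||\Pi_h|)$ for every $h$. Given single classes $\mathcal G$ and $\Pi$ as in [3], we restrict them to each level, so our upper bounds also hold with $\log(|\mathcal G||\Pi|)$ in place of $L$. The notation $\tilde O$ hides factors polylogarithmic in $M,K,H,1/\epsilon,1/\delta$.

We use two oracles from [3], each with a tolerance $\tau$.

**Cost-sensitive classification (CSC).** Given observations with cost vectors, the oracle returns $\pi\in\Pi_h$ whose average cost is within $\tau$ of the minimum.

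**Linear programming (LP).** The objective and constraints are linear in finitely many values $g(x)$. The oracle returns $g\in\mathcal G_h$ that is at most $\tau$-suboptimal and violates each constraint by at most $\tau$. We assume nothing about infeasible programs, and we discard any answer that violates a constraint by more than $\tau$.

**Definition 1.** An algorithm is *oracle-efficient* if it uses polynomially many basic operations, function evaluations, and calls to CSC, LP or least-squares regression oracles, with polynomially bounded coefficients and inverse-polynomial tolerances. It is *proper* if its output lies in $\Pi_1\times\dots\times\Pi_H$.

## 4 RELINK: A Near-Optimal Oracle-Efficient Algorithm

RELINK stores data for at most one path per hidden state. An *edge* is a pair $(q,a)$, where $q$ is a stored path at a level $h<H$. Each edge gets a *link* $\rho(q,a)$, a stored path at level $h+1$ that stands in for $qa$. The link is *wrong* if $qa\not\equiv\rho(q,a)$.

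The algorithm has an accuracy parameter $\eta\le1/100$. For a large absolute constant $C$, set
$$\tau=\frac\eta H,\qquad \iota=\Big\lceil C\log\frac{2MKH}{\epsilon\delta}\Big\rceil,\qquad n=\Big\lceil\frac{L+\iota}{\eta\tau}\Big\rceil .$$

> **Algorithm 1: RELINK**, with $\eta=\epsilon/100$
>
> 1. Store $\varnothing$.
> 2. **Link.** A *candidate* for $(q,a)$ is a stored path that matches $qa$ and has not been refuted for this edge. While some edge $(q,a)$ has no candidate, store $qa$. Then link each edge to any of its candidates.
> 3. **Plan.** For $h=H,\dots,1$ and each stored $q$ at level $h$, let
> $$\hat Q(q,\pi)=\hat r_q(\pi)+\sum_a\hat P_q(a\mid\pi)\hat V(\rho(q,a)).$$
> Maximize this over $\Pi_h$ with the CSC oracle. Let $\hat\pi_q$ be the best among its answer and the $K$ constant policies. Set $\hat V(q)=\hat Q(q,\hat\pi_q)$.
> 4. **Check.** Search for a wrong link (Appendix A.4). If one is found, mark it refuted and go to Step 2. Otherwise return the controller.

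The *controller* keeps a stored path $q$ in memory, initially $\varnothing$. On seeing $x$, it plays $a=\hat\pi_q(x)$ and replaces $q$ by $\rho(q,a)$. The algorithm aborts rather than store more than $M$ paths at one level.

**Details of storing a path.** To store $q$ at level $h$, run $\iota$ batches of $n$ episodes starting with $qa$, for each action $a$. Let $Y^j_{qa}$ be the level-$(h+1)$ observations of batch $j$. Let $X_q$ be the level-$h$ observations of one fixed batch. The first batches of all actions give $Kn$ triples $(x,a,r)$, from which we define
$$\hat r_q(\pi)=\frac1n\sum\mathbf 1\{\pi(x)=a\}\,r,\qquad \hat P_q(b\mid\pi)=\frac1{Kn}\sum\mathbf 1\{\pi(x)=b\}.$$

**Details of the state-identity test.** To compare $qa$ with a stored path $q'$ at the same level, call the LP oracle on
$$\max_{g\in\mathcal G_{h+1}}\ \pm\big(\hat{\mathbf E}_{Y^j_{qa}}g-\hat{\mathbf E}_{X_{q'}}g\big)-4\eta\big(\hat{\mathbf E}_{X_{q'}}g-c\big)\quad\text{s.t. } g(x)\ge c\ \ \forall x\in X_{q'}.\tag{2}$$
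Here $\hat{\mathbf E}$ is a sample average. We do this for both signs, every batch $j$, and every $c\in\{0,1/H,\dots,1\}$. The path $q'$ *matches* $qa$ if no retained answer has objective value above $3\tau$.

### 4.1 What is new compared to VALOR?

VALOR pays a worst-case statistical error at every level. Our test errs by $O(\eta\Delta(q')+\tau)$, and by (1) the drops along a path sum to at most one. This lets us take $n$ linear in $H$. The error must involve only the stored path $q'$, because planning continues from $q'$ and never sees the successors of $qa$. Using several batches achieves this without estimating the variance at $qa$.

When its policy fails, VALOR collects training data at about $H/\epsilon$ paths, hoping that one is new. RELINK trains at a path only after establishing that its hidden state is new. Its search for mistakes involves no union bound over the function classes.

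Finally, VALOR fits one policy to all states at a level, which can cost the whole accumulated value error at each level. A controller pays this error once.

### 4.2 Computational and Sample Complexity of RELINK

**Theorem 1 (PAC bound of RELINK).** *Assume realizability and let $\epsilon,\delta\in(0,1)$. RELINK is oracle-efficient and uses only CSC and LP oracles. With probability at least $1-\delta$, it returns an $\epsilon$-optimal controller with at most $M$ memory states per level after*
$$\tilde O\left(\frac{MKH^2}{\epsilon^2}\Big(L+M\min\{H,M^2\}\Big)\right)$$
*episodes.*

For a proper output, we run Steps 1–3 more accurately and change Step 4. We fit one randomized policy and one value function per level, and search for a path with large Bellman error. Such a path must reach a new hidden state, so we store it. Appendix A.5 gives the details.

**Theorem 2 (PAC bound of proper RELINK).** *Under the same assumptions, a proper oracle-efficient algorithm using only CSC and LP oracles returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after $\tilde O(MKH^4L/\epsilon^2)$ episodes.*

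Theorem 2 has the same hypotheses, oracles and type of output as the main theorem of [3]. It improves that bound by a factor $M^2H^4/\epsilon^3$, and the bound for constrained VALOR by a factor $H^2/\epsilon$.

## 5 Barriers to Further Improvement

### 5.1 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $C_1$ such that the following holds. Let $M\ge3$, $K\ge2$, $H\ge C_1\log M$, $L\ge C_1\log(MKH)$ and $\epsilon\le1/40$. There are classes of log-size at most $L$ per level for which any algorithm that returns an $\epsilon$-optimal policy with probability $2/3$ in every realizable environment needs*
$$\Omega\left(\frac{MKH^2L}{\epsilon^2\log^2M}\right)$$
*episodes. This holds with unlimited computation and history-dependent output policies.*

The construction offers about $H$ opportunities to leave the episode for a reward. Each has a small bonus at an unknown state, on an unknown set of observations of probability about $1/H$. Finding one bonus takes about $MKHL/\epsilon^2$ trials. A good policy must know a constant fraction of the bonuses, and an episode allows only one trial. The proof is in Appendix B.

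### 5.2 A Computational Barrier for Proper Algorithms

**Theorem 4.** *Fix $\beta>0$. Unless NP = RP, no proper oracle-efficient algorithm returns an $\epsilon$-optimal policy with probability $2/3$ in every realizable environment using $\mathrm{poly}(M,K,L,1/\epsilon)\,H^{3-\beta}$ episodes.*

Theorem 1 has horizon exponent two for every $L$, so the two results separate proper from general oracle-efficient algorithms. Like the hardness proof for OLIVE in [3], ours hides a satisfying assignment in the values of literal states. Here the dynamics are deterministic and the conclusion covers all proper algorithms. The proof is in Appendix C.

## 6 Conclusion

For large function classes, classification and linear programming oracles suffice to attain the minimax sample complexity under deterministic hidden state dynamics, up to logarithmic factors.

Several gaps remain. We do not know whether the class-independent term in Theorem 1 is necessary. For proper oracle-efficient algorithms, the horizon exponent lies between three and four, assuming NP ≠ RP. Our optimality statement measures class size per level. If size is measured over all levels together, the upper bounds stand but the lower bound loses a factor $H$. We do not address stochastic hidden state dynamics.

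## A Analysis of RELINK

### A.1 Concentration Results

We say that an event has *high probability* if, given the past, it fails with probability at most $\mathrm{poly}(M,K,H,1/\epsilon,\iota)\,e^{-\Omega(\iota)}$. We use $\mathrm{poly}(M,K,H,1/\epsilon,\iota)$ such events. For large $C$ they all hold with probability at least $1-\delta$, and we work on their intersection.

**Lemma 1.** *When $q$ is stored at level $h$, the following hold with high probability.*

*(a) For every action $a$ and every $\pi$ that is constant or in $\Pi_h$,*
$$|\hat r_q(\pi)-r_q(\pi)|\le\eta r_q(\pi)+\tau,\qquad |\hat P_q(a\mid\pi)-P_q(a\mid\pi)|\le\eta P_q(a\mid\pi)+\tau/K.$$

*(b) On each sample $X_q$ or $Y^j_{qa}$, we have $|\hat{\mathbf E}f-\mathbf Ef|\le\eta\mathbf E|f|+\tau$ for $f=g-c$ and $f=|g-c|$. Here $g$ ranges over the value class of that level and $c$ over $\{0,1/H,\dots,1\}$.*

*(c) For every $a$, $\ \min_j\hat{\mathbf E}_{Y^j_{qa}}g^\star-\tau\le V^\star(qa)\le\max_j\hat{\mathbf E}_{Y^j_{qa}}g^\star+\tau$.*

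*Proof.* The data are drawn after $q$ is chosen. Let $Z_i$ be independent variables in $[-1,1]$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and Markov's inequality give
$$\Big|\sum_i(Z_i-\mathbf EZ_i)\Big|\le\eta\sum_i\mathbf E|Z_i|+\frac{L+\iota}\eta$$
except with probability $2e^{-L-\iota}$. The last term is at most $n\tau$. The summands defining $\hat r_q(\pi)$ have total mean $nr_q(\pi)$. Dividing by $n$ or $Kn$ and taking a union bound proves (a) and (b).

For (c) we use Feige's inequality [16]: if $Z_i\ge0$ are independent with means at most $1$, then $\mathbf P(\sum Z_i<\sum\mathbf EZ_i+1)\ge1/13$. Apply it to $g^\star$ and to $1-g^\star$ in each batch. Since $1/n\le\tau$, each side of (c) fails with probability at most $(12/13)^\iota$. ∎

### A.2 State-Identity Test and Estimated Values

**Lemma 2.** *If $qa\equiv q'$, then $q'$ matches $qa$. If $q'$ matches $qa$, then*
$$|V^\star(qa)-V^\star(q')|\le6\eta\Delta(q')+13\tau.$$

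*Proof.* Write $X=X_{q'}$ and $Y=Y^j_{qa}$.

Suppose that $qa\equiv q'$, and let $g$ be a retained answer to (2). Since $g\ge c-\tau$ on $X$, we have $\hat{\mathbf E}_X|g-c|\le\hat{\mathbf E}_Xg-c+2\tau$. Lemma 1(b) then gives $\mathbf E|g-c|\le2(\hat{\mathbf E}_Xg-c+3\tau)$. The two samples have the same distribution, so
$$|\hat{\mathbf E}_Yg-\hat{\mathbf E}_Xg|\le2\eta\mathbf E|g-c|+2\tau\le4\eta(\hat{\mathbf E}_Xg-c)+3\tau.$$
Thus $q'$ matches.

Now suppose that $q'$ matches. Let $c$ be the largest grid point not exceeding $V^\star(q')-\Delta(q')$. Put $u=V^\star(q')-c\le\Delta(q')+1/H$. By (1), $g^\star$ is feasible for (2), so its objective value is at most $4\tau$ for both signs and all batches. Lemma 1(b) gives $|\hat{\mathbf E}_Xg^\star-V^\star(q')|\le\eta u+\tau$. Hence every batch satisfies
$$|\hat{\mathbf E}_Yg^\star-V^\star(q')|\le4\eta(u+\eta u+\tau)+4\tau+\eta u+\tau\le6\eta u+6\tau.$$
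This is at most $6\eta\Delta(q')+12\tau$. Lemma 1(c) completes the proof. ∎

**Proposition 3 (Accuracy of values).** *Let $q$ be stored at level $h$. Let $p$ be either $q$ or a path that $q$ matches. After Step 3,*
$$|\hat V(q)-V^\star(p)|\le15\eta V^\star(p)+30(H+1-h)\tau\le45\eta.$$
*Moreover, $|\hat Q(q,\pi)-Q^\star(q,\pi)|\le49\eta$ for all $\pi\in\Pi_h$.*

*Proof.* We use backward induction on $h$. Put $\kappa=15\eta$, $b=30(H-h)\tau$, $v_a=V^\star(qa)$ and $\hat v_a=\hat V(\rho(q,a))$. The induction hypothesis gives $|\hat v_a-v_a|\le\kappa v_a+b$, which is trivial at level $H$.

Fix a policy $\pi$ that is constant or in $\Pi_h$. Abbreviate its true and estimated action distributions by $P$ and $\hat P$, and let $D=V^\star(q)-Pv$. Then $D\ge\Delta(q)$. Also $D\ge r_q(\pi)$, with equality for $\pi^\star$. Since $V^\star(q)-v_a\in[0,1]$, Lemma 1(a) gives
$$|\hat Pv-Pv|=\big|(\hat P-P)(V^\star(q)-v)\big|\le\eta D+\tau.\tag{3}$$
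Therefore
$$\begin{aligned}\hat Q(q,\pi)&\le(1+\eta)D+\tau+(1+\kappa)\big(V^\star(q)-D+\eta D+\tau\big)+b\\&\le(1+\kappa)V^\star(q)-12\eta\Delta(q)+3\tau+b.\end{aligned}$$
For $\pi=\pi^\star$ we also have
$$\begin{aligned}\hat Q(q,\pi^\star)&\ge(1-\eta)D-\tau+(1-\kappa)\big(V^\star(q)-D-\eta D-\tau\big)-b\\&\ge(1-\kappa)V^\star(q)+12\eta\Delta(q)-2\tau-b.\end{aligned}$$
Allowing for the CSC tolerance,
$$|\hat V(q)-V^\star(q)|\le\kappa V^\star(q)-12\eta\Delta(q)+3\tau+b.$$
By Lemma 2, replacing $V^\star(q)$ by $V^\star(p)$ on both sides costs at most
$$(1+\kappa)(6\eta\Delta(q)+13\tau)\le12\eta\Delta(q)+26\tau.$$
The drop terms cancel, which completes the induction.

For the last claim, the reward error and (3) each contribute at most $2\eta$, and the successor values contribute at most $45\eta$. ∎

### A.3 Searching for a Violation

**Lemma 4.** *Suppose we can draw independent items, each with a score $y\le2$. Suppose that a given item's score can be estimated within any $\theta\le2$, with high probability, from $O(\iota/\theta^2)$ episodes. Let $k\in\{1,2\}$ and $\tau\le\sigma<1$. There is a procedure that draws $\tilde O(\sigma^{-k})$ items, uses $\tilde O(\sigma^{-2})$ further episodes, and with high probability does one of the following:*

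- *it returns an item with $y>\sigma$;*
- *it returns nothing, and $\mathbf E[y_+^k]\le(6\sigma)^k$.*

*Proof.* Let $\theta$ range over $\sigma,2\sigma,4\sigma,\dots$, up to the first value that is at least $1$. Let $S$ be the number of scales. At scale $\theta$, draw $\lceil\iota S(\theta/\sigma)^k\rceil$ items and estimate their scores within $\theta$. Return an item if its estimate exceeds $2\theta$. The costs follow by summing over scales.

A returned item has $y>\theta\ge\sigma$, and any drawn item with $y>3\theta$ causes a return. So if nothing is returned, then with high probability $\mathbf P(y>3\theta)\le(\sigma/\theta)^k/S$ at every scale. Now take expectations in
$$y_+^k\le(3\sigma)^k+\sum_\theta(2^k-1)(3\theta)^k\,\mathbf 1\{y>3\theta\}.\qquad∎$$

### A.4 Controller Performance and Proof of Theorem 1

For a stored path $q$ and any path $p$ at the same level, define
$$U(p,q)=\sum_aP_p(a\mid\hat\pi_q)\,u_a,\qquad u_a=\hat V(q)-\hat V(\rho(q,a)).$$
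Step 3 considers the constant policies, so $u_a\ge0$. Proposition 3 gives $u_a\le2$. By the definition of $\hat V$, we have $\sum_a\hat P_q(a\mid\hat\pi_q)u_a=\hat r_q(\hat\pi_q)$. Lemma 1(a) therefore yields $(1-\eta)U(q,q)\le(1+\eta)r_q(\hat\pi_q)+3\tau$, and so
$$(1-2\eta)U(q,q)\le r_q(\hat\pi_q)+3\tau.\tag{4}$$

**Proposition 5.** *Step 4 can be implemented with $\tilde O(H\min\{H,M^2\}/\eta^2)$ episodes and no oracle calls. With high probability, any link it reports is wrong, and if it reports none then the controller is $90\eta$-optimal.*

*Proof.* We give two procedures and use the cheaper one.

**First procedure: $\tilde O(H^2/\eta^2)$ episodes.** Let $W(p,q)$ be the expected remaining return when we execute $p$ and then start the controller with memory $q$. For an edge with link $q'=\rho(q,a)$, define
$$d(q,a)=W(q',q')-W(qa,q'),$$
and put $d=0$ at level $H$. This score can be estimated by roll-outs. It is zero unless the link is wrong.

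Consider the chain with $q_1=\varnothing$, $a_h\sim P_{q_h}(\cdot\mid\hat\pi_{q_h})$ and $q_{h+1}=\rho(q_h,a_h)$. We can sample it with $H$ episodes by executing each $q_h$ afresh. Unrolling the identity
$$W(q,q)=r_q(\hat\pi_q)+\sum_aP_q(a\mid\hat\pi_q)\,W(qa,\rho(q,a))$$
along this chain gives
$$W(\varnothing,\varnothing)=\mathbf E\sum_hr_{q_h}(\hat\pi_{q_h})-\mathbf E\sum_hd(q_h,a_h).$$
By telescoping, $\mathbf E\sum_hU(q_h,q_h)=\hat V(\varnothing)$. So (4) and Proposition 3 bound the first term below by $(1-2\eta)\hat V(\varnothing)-3\eta\ge V^\star-52\eta$.

Apply Lemma 4 to the pair $(q_h,a_h)$ at a uniformly random level, with score $d$, $k=1$ and $\sigma=\tau$. A returned edge has a wrong link. If nothing is returned, then $\mathbf E\sum_hd(q_h,a_h)\le6\eta$, and the controller is $58\eta$-optimal. The cost is $\tilde O(H/\tau+1/\tau^2)$.

**Second procedure: $\tilde O(M^2H/\eta^2)$ episodes.** Define
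$$y(p,q)=\sqrt{(1-2\eta)U(p,q)}-\sqrt{r_p(\hat\pi_q)+3\tau}.$$
By (4), $y(q,q)\le0$. Each quantity under a square root is the mean $\mu$ of an observable variable in $[0,2]$. With $N$ samples, Bernstein's inequality gives $|\hat\mu-\mu|=O(\sqrt{\mu\iota/N}+\iota/N)$ with high probability. Hence $|\sqrt{\hat\mu}-\sqrt\mu|=O(\sqrt{\iota/N})$, as Lemma 4 requires.

To draw an item, run the controller once and pick a uniform level $h$. The item is $(p_h,q_h)$, where $p_h=a_1\cdots a_{h-1}$ is the executed path and $q_1,\dots,q_h$ are the memory states. Apply Lemma 4 with $k=2$ and $\sigma=\eta/\sqrt H$.

Suppose nothing is returned. Then $\mathbf E\sum_hy(p_h,q_h)_+^2\le36\eta^2$. For every pair $(p,q)$,
$$(1-2\eta)U-r_p(\hat\pi_q)-3\tau\le2y_+\sqrt U\le\eta U+y_+^2/\eta.$$
Along an actual run, the $U$ terms sum in expectation to $\hat V(\varnothing)$, and the reward terms sum to the controller's value. That value is thus at least $(1-3\eta)\hat V(\varnothing)-39\eta\ge V^\star-90\eta$.

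Suppose instead that $(p_h,q_h)$ is returned. For $1\le j\le h$, form the hybrid path $p^j=q_ja_j\cdots a_{h-1}$ and let $y_j=y(p^j,q_h)$. Then $y_1>\sigma$ and $y_h\le0$. If $y_j\ne y_{j+1}$, then $q_ja_j\not\equiv q_{j+1}$, so the link of $(q_j,a_j)$ is wrong.

It remains to find such a $j$. The number $y_j$ depends only on the hidden state reached by $p^j$, so it takes at most $M$ values. Let $\theta=\sigma/(8M)$ and draw $t$ uniformly from $(0,\sigma)$. With probability at least $1/2$, all these values are more than $2\theta$ away from $t$. In that case, binary search with estimates of accuracy $\theta$ finds $j$ with $y_j>t+2\theta$ and $y_{j+1}<t-2\theta$.

We report the link only if the estimates of $y_j$ and $y_{j+1}$ differ by more than $2\theta$. This condition implies $y_j\ne y_{j+1}$, and it holds in the case just described. Repeating with $\iota$ independent thresholds succeeds with high probability and costs $\tilde O(M^2/\sigma^2)$ episodes. ∎

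**Proof of Theorem 1.** By Lemma 2 and Proposition 5, a stored path $q'\equiv qa$ always remains a candidate for $(q,a)$. So Step 2 stores only paths that reach new hidden states, and the algorithm does not abort. Storage costs at most $MH\cdot K\iota n=\tilde O(MKH^2L/\eta^2)$ episodes.

There are at most $MKH$ edges, each with at most $M$ possible links. Step 4 therefore runs at most $M^2KH+1$ times. With $\eta=\epsilon/100$, Proposition 5 gives the second term of the bound and the accuracy of the output.

The function $\hat Q(q,\cdot)$ is an average of $Kn$ terms, each depending on one value $\pi(x)$, so maximizing it is a CSC problem. Each identity test uses $2\iota(H+1)$ LP calls. All remaining work is polynomial. ∎

### A.5 Proof of Theorem 2

Run Steps 1–3 with $\eta=\epsilon/(10^4H)$, never refute a link, and replace Step 4 as follows.

**Fitting value functions.** For each $h$, ask the LP oracle for $g_h\in\mathcal G_h$ such that
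$$|\hat{\mathbf E}_{X_q}g_h-\hat V(q)|\le47\eta,\qquad|\hat{\mathbf E}_{Y^1_{q'a}}g_h-\hat V(\rho(q',a))|\le47\eta$$
for all stored $q$ at level $h$ and all edges $(q',a)$ into level $h$. By Lemma 1(b), these sample averages are within $2\eta$ of their means. Proposition 3 then shows that $g^\star$ is feasible. It also shows that the answer satisfies $|\mathbf E_pg_h-V^\star(p)|\le95\eta$ for each of these paths $p=q$ and $p=q'a$.

**Fitting policies.** For stored $q$ at level $h$, let $\ell_q(\pi)=\hat Q(q,\pi)-\hat V(q)\in[-2,2]$. Proposition 3 gives $\ell_q(\pi^\star)\ge-94\eta$ for every $q$.

Run Hedge with the stored paths as experts. In each round, maximize the weighted average of $\ell_q(\pi)$ over $\Pi_h$ with the CSC oracle, and charge expert $q$ the loss $\ell_q(\pi)$. The weighted loss in each round is at least $-95\eta$. Hedge has average regret at most $\eta$ after $O(\log(2M)/\eta^2)$ rounds [17]. The uniform mixture $\mu_h$ of the oracle's answers therefore satisfies $\ell_q(\mu_h)\ge-96\eta$ for every $q$. By Proposition 3,
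$$Q^\star(q,\mu_h)\ge V^\star(q)-190\eta.$$

**Searching for a new state.** Let $\mu$ be the policy that draws from $\mu_h$ independently at each level. For a path $p$ at level $h$, define
$$y(p)=\mathbf E_{p,\mu_h}[g_h(x_h)-r_h-g_{h+1}(x_{h+1})].$$
The two fits imply $y(p)\le380\eta$ whenever $p$ reaches the hidden state of a stored path.

Apply Lemma 4 with $k=1$ and $\sigma=380\eta$ to the path executed by $\mu$ up to a uniformly random level. A returned path reaches a new hidden state. We store it and go back to Step 2. If nothing is returned, the scores telescope as in [2], giving $\mathbf E_\varnothing g_1-V^\mu\le2280H\eta$. Hence
$$V^\star-V^\mu\le2375H\eta\le\epsilon/4.$$

**Removing the randomization.** Draw $\iota$ policies from $\mu_1\times\dots\times\mu_H$. By Markov's inequality, each is $\epsilon/2$-optimal with probability at least $1/2$. Estimate their values within $\epsilon/4$ and return the best. With high probability it is $\epsilon$-optimal.

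At most $MH$ paths are stored, so there are at most $MH$ searches, each costing $\tilde O(1/\eta^2)$ episodes. Storage dominates and costs $\tilde O(MKH^2L/\eta^2)=\tilde O(MKH^4L/\epsilon^2)$. Each round makes polynomially many oracle calls. ∎

## B Proof of Theorem 3

**Construction.** Set
$$d=\lfloor\log_2(M-1)\rfloor,\quad m=2^d,\quad B=\Big\lfloor\frac H{d+1}\Big\rfloor,\quad N=\Big\lfloor\frac{e^{L/2}}m\Big\rfloor,\quad \alpha=\frac1{B(K-1)},\quad\gamma=10\epsilon.$$
For large $C_1$ we have $B\ge20$ and $\log N\ge L/4$.

The environment has $B$ consecutive blocks and one sink per level. Each block is a binary tree with $m$ leaves, in which action $0$ moves left and the other actions move right. At a leaf, action $0$ moves to the next block. In the last block it pays $1/2$ and moves to the sink. Any other action at a leaf is an *exit*, which pays a Bernoulli reward and moves to the sink. There are no other rewards.

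Every observation names its state. At a leaf it also contains a fresh vector $\xi\in\{0,\dots,K-1\}^N$. Its coordinates are independent and take each nonzero value with probability $\alpha$.

Block $b$ has a parameter $\omega_b=(\ell_b,i_b)\in[m]\times[N]$. The exit $a$ at leaf $\ell$ of this block has mean reward
$$\tfrac12+\gamma\,\mathbf 1\{\ell=\ell_b\}\big(\mathbf 1\{\xi_{i_b}=a\}-\alpha\big).$$
Call an exit a *hit* if $\ell=\ell_b$ and $a=\xi_{i_b}$.

By backward induction, it is optimal to move towards $\ell_b$, play $\xi_{i_b}$ there, and play $0$ at other leaves. The value at the root of block $b$ is
$$\tfrac12+\gamma(1-\alpha)\big(1-(1-1/B)^{B-b+1}\big),$$
whatever the parameters are. So within block $b$, both $g^\star$ and $\pi^\star$ depend only on $\omega_b$. Classes of size $mN$ per level therefore realize all these environments, and $2\log(mN)\le L$.

Any policy has value at most $\frac12+\gamma(1-\alpha)\mathbf P(\text{hit})$. An $\epsilon$-optimal policy must therefore hit with probability at least $1-1/e-1/(10(1-\alpha))>1/2$.

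Draw the parameters independently and uniformly. Let an algorithm run for
$$T=\lfloor c_0mKB^2\log N/\gamma^2\rfloor,\qquad c_0=10^{-5},$$
episodes, and treat one run of its output as episode $T+1$. A successful algorithm hits in this episode with probability at least $1/3$. We show that the probability is at most $1/5$.

**A stopped likelihood ratio.** Fix a block $b$ and condition on the other blocks' parameters. Let $\mathbf P_0$ be the law under which all exits in block $b$ pay fair coins.

If episode $t$ takes exit $a$ at leaf $\ell$ of block $b$, let $\phi_t(\ell,i)=\mathbf 1\{\xi_i=a\}-\alpha$, and let $\chi_t=2r-1$, where $r$ is the reward. In all other cases set $\phi_t(\ell,i)=0$. The likelihood ratio of $\omega_b=\omega$ against $\mathbf P_0$ is
$$\Lambda_t(\omega)=\prod_{s\le t}\big(1+2\gamma\chi_s\phi_s(\omega)\big).$$

Put $t_0=\lceil20T/B\rceil$. Let $I_t(\omega)$ indicate that $\Lambda_s(\omega)\le N^{1/4}$ for all $s<t$ and that fewer than $t_0$ earlier episodes exit in block $b$. Define $\tilde\Lambda_t$ like $\Lambda_t$, with $I_s\phi_s$ in place of $\phi_s$. Then $I_t\tilde\Lambda_{t-1}=I_t\Lambda_{t-1}\le N^{1/4}$. Let
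$$D_t(\ell)=\frac1N\sum_i(I_t\Lambda_{t-1}\phi_t)(\ell,i),\qquad A_t(\ell)=\frac1N\sum_i\tilde\Lambda_t(\ell,i),\qquad\zeta=N^{-1/4}.$$

The vector that leaf $\ell$ would show in episode $t$ is independent of the weights $I_t\Lambda_{t-1}$. Bounding $D_t(\ell)^2$ by a sum over the $K-1$ possible exits gives
$$\mathbf E_0D_t(\ell)^2\le(K-1)\alpha N^{1/2}/N\le\zeta^2.\tag{5}$$
Under $\mathbf P_0$, the process $A_t(\ell)=1+2\gamma\sum_{s\le t}\chi_sD_s(\ell)$ is a martingale. Thus, for $t\le T$,
$$\mathbf E_0|A_t(\ell)-1|\le2\gamma\zeta\sqrt T.\tag{6}$$

**The true parameter is rarely stopped.** The relative entropy of $\mathrm{Ber}(\frac12+u)$ with respect to $\mathrm{Ber}(\frac12)$ is at most $4u^2$. Also, $\phi_t$ is determined before the reward of episode $t$ is drawn. Changing measure therefore gives
$$\mathbf E\log\tilde\Lambda_T(\omega_b)\le\frac{4\gamma^2}{mN}\sum_{t\le T}\sum_\omega\mathbf E_0\big[(I_t\Lambda_{t-1}\phi_t^2)(\omega)\big].$$
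Let $e_t(\ell)$ indicate that episode $t$ exits at $\ell$ and is among the first $t_0$ to exit in block $b$. On an exit at $\ell$ we have $\phi_t^2=\alpha(1-\alpha)+(1-2\alpha)\phi_t$, so
$$\frac1N\sum_i(I_t\Lambda_{t-1}\phi_t^2)(\ell,i)\le\alpha\,e_t(\ell)A_{t-1}(\ell)+|D_t(\ell)|.$$
Using $\sum_{t,\ell}e_t(\ell)\le t_0$ with (5) and (6), we obtain
$$\mathbf E\log\tilde\Lambda_T(\omega_b)\le\frac{4\gamma^2\alpha t_0}m+4\gamma^2T\zeta\big(2\gamma\sqrt T+1\big)\le160c_0\log N+2.$$
The last step uses $\alpha\le2/(BK)$ for the first term. The second term is at most $1$ for large $C_1$, because $\gamma^2T\le MKH^2\log N$ and $N\ge(MKH)^{C_1/4}$.

Since $\mathbf E[1/\tilde\Lambda_T(\omega_b)]=1$, the negative part of $\log\tilde\Lambda_T(\omega_b)$ has mean at most $1$. Markov's inequality gives, for large $C_1$,
$$\mathbf P\big(\tilde\Lambda_T(\omega_b)>N^{1/4}\big)\le\frac{160c_0\log N+3}{\frac14\log N}\le\frac1{20}.$$
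Let $T_b$ count the training episodes that exit in block $b$. If $I_{T+1}(\omega_b)=0$, then either $\tilde\Lambda_T(\omega_b)>N^{1/4}$ or $T_b\ge t_0$. Hence
$$\mathbf P(I_{T+1}(\omega_b)=0)\le\tfrac1{20}+\mathbf P(T_b\ge t_0).$$

**The final episode.** A hit in block $b$ requires $\xi_{i_b}\ne0$, which has probability $1/B$ independently of training. This bounds the chance of a hit when $I_{T+1}(\omega_b)=0$.

For the other case, the indicator of a hit in block $b$ is at most $\phi_{T+1}(\omega_b)+\alpha\mathbf 1\{\text{exit in }b\}$. By (5),
$$\mathbf E[(I_{T+1}\phi_{T+1})(\omega_b)]=\frac1m\sum_\ell\mathbf E_0D_{T+1}(\ell)\le\zeta.$$
Combining the cases and averaging over the other parameters gives
$$\mathbf P(\text{hit in }b)\le\frac1B\Big(\frac1{20}+\mathbf P(T_b\ge t_0)\Big)+\zeta+\alpha\,\mathbf P(\text{exit in }b).$$
Each episode exits at most once, so $\sum_b\mathbf P(T_b\ge t_0)\le T/t_0\le B/20$. Summing over blocks yields
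$$\mathbf P(\text{hit})\le\tfrac1{10}+B\zeta+\alpha\le\tfrac15.$$
The theorem follows from $m\ge M/3$, $B=\Omega(H/\log M)$ and $\log N\ge L/4$. ∎

## C Proof of Theorem 4

**Construction.** Take a 3-SAT formula with $\nu$ variables and $u\le8\nu^3$ clauses. For an integer $R$ chosen below, set
$$J=Ru,\qquad H=2J+1,\qquad\gamma=\frac1{4J},\qquad\epsilon=\frac{\gamma R}{2\nu}=\frac1{8\nu u}.$$
After the first level, the hidden states are the $2\nu$ literals and a sink, all observed directly. There are $K=2\nu$ actions. Where we describe only two, the others are duplicates.

- **First level.** The observation is a uniformly random variable, and the action selects the next literal. The class $\Pi_1$ consists of the maps that send each variable to one of its two literals, that is, of the assignments.
- **Next $J$ levels.** These levels pass through the list of clauses $R$ times. At a literal, the agent may *stay* for reward $\gamma$, or *flip* to the negated literal for no reward. For each literal $l$ of the current clause, $\Pi_h$ contains the policy that flips at $\neg l$ and stays elsewhere.
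- **Last $J$ levels.** The agent may wait for no reward, or exit to the sink for reward $\frac12\mathrm{Ber}(\frac12)$. Here $\Pi_h$ contains all policies.

Call this environment $E_0$. For a satisfying assignment $z$ and $j\in[J]$, define $E_{z,j}$ by one change. Exiting from a literal that is true under $z$, at the $j$th of the last $J$ levels, now pays $\frac12\mathrm{Ber}(\frac12+2\gamma)$. Total rewards are at most $3/4$.

Let $\mathcal G_h$ contain all functions whose values are multiples of $\gamma2^{-\nu}$ in $[0,1]$. Then $L=O(\nu(\nu+\log J))$.

**Realizability.** In $E_{z,j}$, the value at the start of the last phase is $\frac14+\gamma$ at true literals and $\frac14$ at false ones. By backward induction, this difference of $\gamma$ persists through the middle phase. Staying is optimal at true literals, and both actions are optimal at false literals.

Each clause has a true literal $l$, and the policy that flips only at $\neg l$ is optimal at that level. At the first level, $z$ is optimal. All optimal values are multiples of $\gamma$. Thus $E_{z,j}$ is realizable, with $V^\star=\gamma J+\frac14+\gamma$.

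**A good proper policy solves the formula.** A proper policy defines an assignment at each level of the middle phase: for each variable, take the literal occupied by the episode that began with that variable. Each level changes at most one variable, and the resulting assignment satisfies that level's clause.

If there are $f$ changes in total, the policy has value at most $V^\star-\gamma f/\nu$. An $\epsilon$-optimal proper policy therefore has $f\le R/2$. So one of the $R$ passes has no change, and its assignment satisfies every clause.

**The reduction.** Suppose that an algorithm as in the theorem exists. On these instances it uses $T\le\mathrm{poly}(\nu,\log J)\,J^{3-\beta}$ episodes. Each episode exits at most once, so the laws of its transcripts satisfy
$$\frac1J\sum_j\mathrm{KL}(E_0\,\|\,E_{z,j})=O(T\gamma^2/J)=O(T/J^3).$$
Choose $R$ to be a sufficiently large polynomial in $\nu$. Pinsker's inequality then gives some $j$ for which the two laws are within total variation distance $1/6$.

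We can simulate $E_0$ without knowing $z$. We can also implement the oracles in polynomial time. CSC is solved by enumeration at the clause levels and coordinatewise elsewhere. For LP and least squares, we optimize over all $[0,1]$-valued tables and round to the grid. The rounding error is exponentially small in $\nu$, so it is within tolerance for large $\nu$.

Run the algorithm on $E_0$, stopping it if it exceeds its polynomial resource bounds. Test all the assignments defined by its output. If the formula is satisfiable, one of them satisfies it with probability at least $2/3-1/6=1/2$. If the formula is unsatisfiable, none does. Hence 3-SAT is in RP. ∎
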